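# The Price of a Convex Loss for Counterfactual Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual inference predicts what an individual's outcome would have been under another treatment. For scalar outcomes, Wu et al. showed that the rank-preserving counterfactual exactly minimizes a convex expected loss. We determine how far this approach extends to $d$-dimensional outcomes. We allow any cross-world rule, any integrable convex loss with finitely many parameters, and any measurable decoding of the minimizer. We first prove that, along a generic finite-dimensional family of analytic densities, almost every individual's counterfactual must be a space-filling function of the parameter. It follows that no estimator can beat the rate $N^{-1/(2d)}$, even when the family is known. Triangular and optimal transport counterfactuals are learnable at rate $N^{-1/2}$ in the same families, so for $d\ge2$ they have no such loss. With $m$ covariates and smoothness $\beta$, the lower bound is $N^{-\beta/(d(2\beta+m))}$. For $\beta\le2$, the kernel estimator of Wu et al., applied along a Hilbert curve, attains it.

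## 1 Introduction

Many causal questions concern one individual whose treatment and outcome have already been observed. A patient's blood pressure and heart rate were recorded without medication, and we ask what both would have been with it. Even a randomized experiment reveals only the two marginal outcome distributions. An answer therefore needs a cross-world assumption that couples them.

For scalar outcomes, the standard assumption matches equal ranks. Xie et al. [2] learn the resulting counterfactual by bi-level quantile regression. Wu et al. [1] replace this by a single convex *ideal loss* for each individual. Its minimizer is exactly the counterfactual, so neither a structural model nor a quantile level has to be fitted. For vector outcomes, counterfactuals are usually defined through triangular or optimal transport [3, 4]. It is natural to ask whether one of these assumptions, or a new one designed for the purpose, admits an equally good loss.

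We show that *an exact convex loss forces a slow learning rate*. **On the structural side**, moving the outcome distribution by $\delta$ must sweep an individual's counterfactual through a set of volume at least of order $\delta$. In dimension $d$, such a set has diameter at least of order $\delta^{1/d}$.

**On the statistical side**, the sample size needed for error $\epsilon$ is at least of order $\epsilon^{-2d}$ in a parametric model, where $\epsilon^{-2}$ suffices for the usual transport rules. The bound applies to all estimators, including those that never use the loss.

Our contributions are the following. (1) We prove that every counterfactual rule with a convex ideal loss is space-filling. (2) We deduce a minimax lower bound for all such rules and match it with a one-parameter loss. (3) We show that the Knothe–Rosenblatt and Brenier rules have no convex ideal loss of any finite dimension when $d\ge2$.

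## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set.

**Counterfactual Rules.** We observe $N$ independent copies of $(X,Z,Y)$, where $X\in\{x,x'\}$, $Y=Y_X\in\Omega=[0,1]^d$, and $(Y_x,Y_{x'})$ is independent of $X$ given $Z$. Fix a stratum $Z=z$. There, $Y_x$ has a fixed absolutely continuous law $P$, and $Y_{x'}$ has density $q$.

For $b\in[0,1/2)$, let $\mathcal Q_b$ be the set of $C^\infty$ densities with $b<q<2$ on $\Omega$. The main case is $b=0$. We include $b>0$ to show that the obstruction does not come from nearly vanishing densities.

**Definition 2.1.** A *counterfactual rule* is a family of maps $T_q:\Omega\to\Omega$, $q\in\mathcal Q_b$, such that $T_q(Y_x)$ has density $q$.

The associated cross-world assumption is $Y_{x'}=T_q(Y_x)$.

**Convex Ideal Losses.** The next definition keeps the convexity and exactness of [1], and allows auxiliary parameters and an arbitrary decoding step.

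**Definition 2.2.** A *convex ideal loss* of dimension $k$ for $T$ consists of jointly Borel functions $L_y(\theta,w)\in\mathbb R$ and $g_y(\theta)\in\Omega$, for $y,w\in\Omega$ and $\theta\in\mathbb R^k$, with two properties.

1. $L_y(\theta,w)$ is convex in $\theta$ and Lebesgue integrable in $w$.
2. For each $q\in\mathcal Q_b$ and $P$-a.e. $y$, the risk
$$R_y(\theta,q)=\int L_y(\theta,w)q(w)\,dw$$
has a minimizer, and $g_y(\theta)=T_q(y)$ for every minimizer $\theta$.

Both $L$ and the *link* $g$ may depend on $P$ and $z$ arbitrarily. We always use the version of $T_q(y)$ given by the loss, and call it *defined* when a minimizer exists and $g_y$ is constant on the minimizers.

The loss of [1] is the case $d=k=1$, with the identity link on $[0,1]$ and
$$L_y(\theta,w)=|w-\theta|+\theta\,\mathbb E[\operatorname{sign}(Y_x-y)\mid Z=z].\tag{1}$$

## 3 Analysis of Existing Methods

### 3.1 Challenges with Vector Outcomes

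Replacing the absolute value in (1) by a norm, and the sign by a unit vector, gives geometric quantiles [5]. This loss is convex, but its minimizers generally do not have density $q$. Transport maps give the correct density, but their definitions use either sequential conditioning or an infinite-dimensional program. A lower bound has to cover every possible way of obtaining both properties, including discontinuous links and nonsmooth losses.

### 3.2 Summary of Existing Lower Bounds

Ramaswamy and Agarwal [6] and Finocchiaro et al. [7] bound the dimension of a convex loss for a given target. Their main tool is that a minimizer stays optimal on a flat of distributions of codimension at most $k$. We also start from this fact. In our problem, however, the target is not given, and dimension one already suffices for some rule (Section 5.2).

Balakrishnan [8] proves lower bounds for all valid transport maps by reduction to distribution estimation in Wasserstein distance. In the parametric families below, the distribution can be estimated at rate $N^{-1/2}$. That reduction therefore cannot detect the cost of convexity.

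## 4 Space Filling through Convexity

### 4.1 Generic Parametric Families

For $j\in\mathbb N_0^d\setminus\{0\}$, let $\phi_j(w)=\prod_l\cos(\pi j_lw_l)$. Take $c_j$ proportional to $e^{-|j|^2}$ with $\sum_jc_j=1/(2k+2)$. Draw independent $\xi_{i,j}\sim\operatorname{Unif}[-1,1]$ for $0\le i\le k$, and put
$$f_i=\sum_jc_j\xi_{i,j}\phi_j,\qquad q_v=1+f_0+\sum_{i=1}^kv_if_i,\qquad v\in V=(-1,1)^k.\tag{2}$$
These are analytic densities with values in $[1/2,3/2]$. The coefficients $\xi$ are drawn once and are known to the learner.

### 4.2 The Space-Filling Theorem

Let $D(v,\delta)$ be the closed cube with center $v$ and side $\delta$.

**Definition 4.1.** A measurable map $\tau:V\to\Omega$, defined almost everywhere, is *space-filling at* $v$ if there is $c>0$ such that, for all sufficiently small $\delta$ and all Borel $S$ with $|S|\le c\delta$,
$$|\{u\in D(v,\delta):\tau(u)\notin S\}|\ge c\,\delta^k.$$

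**Theorem 4.2 (Space Filling).** *Let $T$ have a convex ideal loss of dimension $k$. For almost every $\xi$, the pairs $(y,v)$ such that $u\mapsto T_{q_u}(y)$ is space-filling at $v$ have $P\otimes\operatorname{Unif}(V)$ probability at least $1-b$.*

When $b=0$, almost every individual's counterfactual thus ranges over a set of positive outer measure. At almost every parameter it fails to be Hölder of any order above $1/d$. The volume threshold has order $\delta$ for every $k$, so auxiliary parameters do not improve the exponent.

The idea is the following (see Appendix A for proofs). Remove nearly all the density from a small cell $B$. A valid rule must move nearly all its predictions out of $B$. Convexity makes any one minimizer survive this change after a small adjustment of $v$, but does not immediately control how many parameters use it. To control that, we remove mass from the individual's whole local range, and then restore it everywhere except in $B$. If the range has volume much smaller than $\delta$, both steps nearly preserve parameter volume. The predictions then remain in the emptied cells, contradicting validity.

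## 5 Limits of Counterfactual Learning

### 5.1 A Lower Bound for All Rules

Let $Z\sim\operatorname{Unif}[0,1]^m$, a fair treatment indicator $X$, and $Y_x\sim P$ be independent, and set
$$Y_{x'}=T_{q_{\nu(Z)}}(Y_x).$$
The only unknown is $\nu:[0,1]^m\to V$. Its coordinates belong to the Hölder class $\Sigma(\beta,1)$, where the second argument bounds the top-order seminorm. Fix an interior point $z$, and define
$$r_N=N^{-\beta/(2\beta+m)},\qquad \mathcal R_N(T)=\inf_{\hat T}\sup_\nu\mathbb E\int|\hat T(y)-T_{q_{\nu(z)}}(y)|\,dP(y).$$
The case $m=0$ has no covariates, and then $r_N=N^{-1/2}$.

**Theorem 5.1 (Price of Convexity).** *If $T$ has a convex ideal loss, then for almost every $\xi$,*
$$\liminf_{N\to\infty}r_N^{-1/d}\,\mathcal R_N(T)>0.$$
*The same holds for the minimax absolute error at a single $y$, for a set of $y$ of $P$-probability at least $1-b$.*

The constant may depend on the rule, the family and, in the second statement, the individual. Proofs for this section are in Appendix B.

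### 5.2 A Matching Learning Method

Let $\gamma:[0,1]\to\Omega$ be the Hilbert curve, or the identity if $d=1$. It preserves Lebesgue measure and is Hölder of order $1/d$. It has a Borel right inverse $\iota$ with $\iota\circ\gamma=\mathrm{id}$ almost everywhere [9].

Let $F_x,F_{x'}$ be the distribution functions of $\iota(Y_x),\iota(Y_{x'})$ given $Z=z$. The *Hilbert rule* is
$$T^{\rm H}=\gamma\circ F_{x'}^{-1}\circ F_x\circ\iota.$$
This coupling appears in [10, 11], and Li et al. [11] give an $N^{-1/(2d)}$ upper bound without covariates. The next result is a routine extension, included to show that Theorem 5.1 is sharp.

Let $\kappa$ be a bounded, symmetric, compactly supported probability density on $\mathbb R^m$. Put $\sigma=N^{-1/(2\beta+m)}$, $p_a(z)=\mathbb P(X=a\mid Z=z)$, and
$$W_i^a=\frac{\kappa((Z_i-z)/\sigma)\,\mathbb I(X_i=a)}{N\sigma^m\,p_a(Z_i)}.$$
Up to a common factor, the kernel loss of [1] for the outcome $\iota(Y)$ is
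$$\hat R(s)=\sum_iW_i^{x'}|\iota(Y_i)-s|+s\sum_iW_i^x\operatorname{sign}(\iota(Y_i)-\iota(y)).$$
Let $\hat s$ minimize it over $[0,1]$.

**Theorem 5.2 (Attainability).** *The Hilbert rule has a convex ideal loss of dimension one. Suppose that $\beta\le2$, $Z$ is uniform, and the propensities are known and bounded below. Suppose also that both conditional outcome densities, evaluated at each $w$, belong to $\Sigma(\beta,C)$ as functions of the covariate, and that $q\ge1/2$ at $z$. Then, uniformly over these models and over $y$,*
$$\big(\mathbb E|\gamma(\hat s)-T^{\rm H}(y)|^2\big)^{1/2}=O(r_N^{1/d}).$$

These models include those of Section 5.1. Thus, for $\beta\le2$ or $m=0$, the best rate over all rules with a convex ideal loss and all estimators is exactly $r_N^{1/d}$.

### 5.3 Further Theoretical Analysis

We first compare this rate with that of the usual rules. Let $\Psi$ be a fixed map sending $P$ to the uniform law. Let $\Phi_q$ be either the Knothe–Rosenblatt map or the Brenier map from the uniform law to $q$. Suitable choices of $\Psi$ give triangular counterfactuals [4] and the optimal transport counterfactuals of [3].

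**Proposition 5.3 (Separation).** *For either choice, the rule $T_q=\Phi_q\circ\Psi$ has $\mathcal R_N(T)=O(r_N)$ for every $k$ and almost every $\xi$. If $d\ge2$, it has no convex ideal loss of any finite dimension.*

Next, both convexity and finite dimension are needed in Theorem 5.1. Part (ii) below is an encoding of the kind discussed in [12].

**Proposition 5.4.** *There are losses whose every minimizer determines $q$, and hence the value of every rule, that are (i) convex on $\ell^2$, or (ii) Lipschitz on $\mathbb R$.*

## 6 Related Work

**Counterfactual Inference.** Scalar rank-preserving counterfactuals are learned in [1, 2], and doubly robust estimation of the same map is studied in [13]. For vector outcomes, [3, 4] examine which transports have a causal interpretation. Theorem 5.1 adds a statistical constraint on that choice.

**Elicitation and Convex Geometry.** Elicitation complexity [6, 7, 12] asks how many parameters a loss needs. We bound the learning rate of every rule for which this number is finite under convexity. Our volume estimate adapts the cone approximation that Caravenna and Daneri [14] use for faces of convex functions. The negligibility of relative boundaries of faces goes back to Larman [15]. We prove the versions of both facts that we need.

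## 7 Conclusion

The convex ideal loss of [1] extends to $d$-dimensional outcomes, but every exact finite-dimensional extension divides the rate exponent by at least $d$. Rank preservation along a Hilbert curve attains this limit. Our result concerns one fixed loss that is exact on $\mathcal Q_b$. It does not cover multistage procedures, approximate losses, or losses whose dimension grows with $N$, and the trade-offs for those remain open.

## References

[1] P. Wu, H. Li, C. Zheng, Y. Zeng, J. Chen, Y. Liu, R. Guo, K. Zhang. Learning counterfactual outcomes under rank preservation. *NeurIPS*, 2025.

[2] S. Xie, B. Huang, B. Gu, T. Liu, K. Zhang. Advancing counterfactual inference through quantile regression. *ICML Workshop on Counterfactuals in Minds and Machines*, 2023.

[3] F. De Sousa Ribeiro, A. Santhirasekaram, B. Glocker. Counterfactual identifiability via dynamic optimal transport. *NeurIPS*, 2025.

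[4] L. De Lara, L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027.

[5] P. Chaudhuri. On a geometric notion of quantiles for multivariate data. *JASA*, 1996.

[6] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[7] J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

[8] S. Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574.

[9] Z. He, A. Owen. Extensible grids: uniform sampling on a space-filling curve. *JRSS B*, 2016.

[10] E. Bernton, P. Jacob, M. Gerber, C. Robert. Approximate Bayesian computation with the Wasserstein distance. *JRSS B*, 2019.

[11] T. Li, C. Meng, H. Xu, J. Yu. Hilbert curve projection distance for distribution comparison. arXiv:2205.15059.

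[12] R. Frongillo, I. Kash. Elicitation complexity of statistical properties. arXiv:1506.07212.

[13] J. Givens, S. Liu, H. Reeve, K. Reluga. Direct doubly robust estimation of conditional quantile contrasts. arXiv:2601.19666.

[14] L. Caravenna, S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.*, 2010.

[15] D. Larman. On a conjecture of Klee and Martin for convex bodies. *Proc. London Math. Soc.*, 1971.

[16] R. T. Rockafellar, R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 1982.

[17] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[18] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. arXiv:2107.12364.

## A Proofs in Section 4

We use two standard facts.

- For a finite convex integrand on $\mathbb R^k$ with finite expectation everywhere, each subgradient of the expectation is the expectation of a measurable selection of subgradients [16].
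- Projections of Borel sets in Polish spaces are universally measurable, and witnesses can be selected in a universally measurable way [17].

The second fact gives joint measurability of $T_q(y)$ and of the sets defined by existence conditions below. In Definition 4.1 it suffices to test rational $\delta$ and finite unions $S$ of rational boxes, so space filling is also a measurable condition.

For any bounded Borel $f$, let $\Gamma_y(f)$ be the set of minimizers of $R_y(\cdot,f)$. Multiplying $f$ by a positive constant does not change this set. A common minimizer for two functions is also a minimizer for their convex combinations.

The Lipschitz constant of $L_y(\cdot,w)$ on the ball of radius $r$ is *finite for every $w$ and integrable in $w$*. Indeed, let $U(w)$ be the maximum of the loss over the vertices of $[-r-1,r+1]^k$. On this cube, convexity places the loss between $2L_y(0,w)-U(w)$ and $U(w)$. The Lipschitz constant is therefore at most $2(U(w)-L_y(0,w))$.

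### A.1 Preserving a Minimizer

Call $(y,v)$ *regular* if there are $\theta\in\mathbb R^k$, $\psi\in L^1(\Omega;\mathbb R^k)$ and a $k\times k$ matrix $G$ such that
$$\psi(w)\in\partial L_y(\theta,w)\ \text{ a.e.},\qquad\int\psi q_v=0,\qquad JG\psi=-\psi\ \text{ a.e.},$$
where $J$ has columns $\int\psi f_1,\dots,\int\psi f_k$.

For bounded $h'$, put $e(h')=G\int\psi h'$. Then $\int\psi\,(q_{v+e(h')}+h')=0$. Integrating the subgradient inequality gives
$$\theta\in\Gamma_y(q_{v+e(h')}+h')\quad\text{whenever }q_{v+e(h')}+h'\ge0.\tag{3}$$

**Lemma A.1.** *For almost every $\xi$, almost every $(y,v)$ is regular.*

*Proof.* By Fubini's theorem, we may fix $v$. Condition on all the numbers $\xi_{0,j}+\sum_iv_i\xi_{i,j}$, which determine $q_v$. Conditionally, the vectors $\bar\xi_j=(\xi_{1,j},\dots,\xi_{k,j})$ are independent and have Lebesgue densities.

For almost every $y$, choose $\theta\in\Gamma_y(q_v)$ and a selection $\psi$ of subgradients with $\int\psi q_v=0$. These choices depend only on $y$ and $q_v$. Let $W$ be the smallest subspace containing almost every $\psi(w)$.

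The vectors $\hat\psi_j=\int\psi\phi_j$ span $W$. To see this, suppose $\lambda\in W$ is orthogonal to all of them. Then $\lambda\cdot\psi$ is constant by uniqueness of cosine coefficients. The constant is zero because $\int\psi q_v=0$, so $\lambda=0$.

Now $J=\sum_jc_j\hat\psi_j\bar\xi_j^\top$. Choose indices whose $\hat\psi_j$ form a basis of $W$, and condition on all other $\bar\xi_j$. Then $J$ has a density on the space of linear maps $\mathbb R^k\to W$, so it is almost surely onto. Take $G=-J^+$, where $J^+$ is the pseudoinverse. ∎

### A.2 Two Volume Lemmas

**Lemma A.2.** *Let $A\subset\mathbb R^k$ be nonempty and compact. Let affine functions $\ell_\alpha$ on $\mathbb R^k\times\mathbb R$ and points $a_\alpha\in\mathbb R^k$ depend continuously on $\alpha\in A$. Put $I(u,t)=\arg\min_{\alpha\in A}\ell_\alpha(u,t)$, and assume $\alpha\in I(a_\alpha,1)$ for every $\alpha$. For compact $E\subset\mathbb R^k$ and $0<\eta<1$, the compact set*
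$$E'=\{(1-\eta)u+\eta a_\alpha:\ u\in E,\ \alpha\in I(u,0)\}$$
*satisfies $|E'|\ge(1-\eta)^k|E|$.*

*Proof.* Take a dense sequence $(\alpha_i)$ in $A$. Let $i_n(u)$ be the least index minimizing $\ell_{\alpha_i}(u,0)$ over $i\le n$, and put
$$\Pi_n(u)=(1-\eta)u+\eta a_{\alpha_{i_n(u)}}.$$
By affinity and the hypothesis, $i_n(u)$ is also the least minimizing index at $(\Pi_n(u),\eta)$. The level sets of $i_n$ therefore have disjoint images. On each of them $\Pi_n$ is a homothety, so $|\Pi_n(E)|=(1-\eta)^k|E|$.

If $u_n\to u$ and $\alpha_{i_n(u_n)}\to\alpha$ along a subsequence, then $\alpha\in I(u,0)$. By compactness, every open neighborhood of $E'$ contains $\Pi_n(E)$ for large $n$. Outer regularity finishes the proof. ∎

Let $H$ be a finite concave function on $V$. At a differentiability point $v$, let $F(v)$ be the convex set on which $H$ equals its tangent at $v$.

**Lemma A.3.** *Almost every $v$ lies in the relative interior $\operatorname{ri}F(v)$.*

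*Proof.* Choose $a_v\in\operatorname{ri}F(v)$ measurably. For example, project a fixed dense sequence onto $\overline{F(v)}$ and average with weights $2^{-i}$.

If the claim fails, Lusin's theorem gives a compact set $A$ of exceptional differentiability points, with $|A|>0$, on which $a_v$ and $\nabla H(v)$ are continuous. Apply Lemma A.2 with $E=A$ and $\ell_\alpha$ the tangent at $\alpha$, independent of $t$.

If $u\in A$ and $\alpha\in I(u,0)$, then $\ell_\alpha$ supports $H$ at $u$, so $F(\alpha)=F(u)$. Hence $u'=(1-\eta)u+\eta a_\alpha$ lies in $\operatorname{ri}F(u)$. It cannot lie in $A$, because then $F(u')=F(u)$ and $u'$ would not be exceptional.

Thus $E'$ is disjoint from $A$ and lies within $\eta\operatorname{diam}V$ of it. Since $A$ is compact, $|E'|\to0$ as $\eta\to0$. This contradicts $|E'|\ge(1-\eta)^k|A|$. ∎

### A.3 Proof of Theorem 4.2

Fix $\xi$ as in Lemma A.1. Let $\mathcal T_y$ be the set of $v$ at which $u\mapsto T_{q_u}(y)$ is not space-filling. We must show that $\int|\mathcal T_y|\,dP(y)\le b|V|$.

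**Step 1: Validity bounds the predictions in emptied cells.** Fix $0<\varepsilon<(1/2-b)/3$. Let $V_0\subset V$ be an open cube with center $v_0$, small enough that $\|q_v-q_{v_0}\|_\infty\le\varepsilon$ on it. Put $h=q_{v_0}-b-3\varepsilon$. Then $0<h\le3/2$, and for $v\in V_0$,
$$b+2\varepsilon\le q_v-h\le b+4\varepsilon,\qquad q_v-(1+\varepsilon)h>0.\tag{4}$$

Divide $\Omega$ into $n^d$ congruent closed cubes $B$, called cells. Choose smooth $0\le\chi_B\le1$, supported in the interior of $B$, with $\int\chi_B\ge(1-\varepsilon)|B|$. Put $h_B=h\chi_B$, and let $q_v^B$ be $q_v-h_B$ normalized to have integral one. For $n\ge7$, we have $q_v^B\in\mathcal Q_b$ and
$$\int_Bq_v^B\le\frac{(b+6\varepsilon)|B|}{1-\frac32n^{-d}}.$$
For $D\subset V_0$, define
$$\Lambda_n(y,D)=\sum_B|\{u\in D:T_{q_u^B}(y)\in B\}|.$$
Definition 2.1, Fubini's theorem and Fatou's lemma give
$$\int\liminf_n\Lambda_n(y,V_0)\,dP(y)\le(b+6\varepsilon)|V_0|.\tag{5}$$

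We will prove that, for almost every $y$,
$$\liminf_n\Lambda_n(y,V_0)\ge|\mathcal T_y\cap V_0|.\tag{6}$$
The theorem follows from (5) and (6) by tiling $V$ with such cubes, up to a null set, and letting $\varepsilon\to0$.

**Step 2: Reduction to a compact set.** Fix $y$ such that, for almost every $v\in V$, the pair $(y,v)$ is regular and $\tau(v)=T_{q_v}(y)$ is defined. Require also that all the countably many values $T_{q_v^B}(y)$ are defined for almost every $v\in V_0$. Almost every $y$ qualifies. We now drop $y$ from the notation.

The function $H(v)=\inf_\theta R(\theta,q_v)$ is concave and finite almost everywhere, hence finite on $V$. If $H$ is differentiable at $v$ and $\theta\in\Gamma(q_v)$, its tangent is $u\mapsto R(\theta,q_u)$. Thus
$$F(v)=\{u\in V:\theta\in\Gamma(q_u)\}.\tag{7}$$

Fix $0<\eta<1/(3k+1)$. There is a compact $C\subset V_0$ with $|V_0\setminus C|\le\eta$ and the following properties.

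- **(a)** On $C$, the map $\tau$ and a choice $(\theta_v,\psi_v,G_v)$ of regularity witnesses are continuous. We write $e_v$ for the corresponding map in (3).
- **(b)** $H$ is differentiable on $C$. For some $\rho>0$ and every $v\in C$, the set $F(v)$ contains all points of its affine hull within distance $\rho$ of $v$.
- **(c)** There are an integrable Borel function $M\ge0$ and a constant $K\ge1$ such that, for each $v\in C$, we have $|G_v\psi_v|\le M$ a.e. and $M(\tau(v))\le K$.

Properties (a) and (b) follow from measurable selection, Lusin's theorem and Lemma A.3. They make $\theta_v$ and $G_v$ bounded. For (c), take $M$ to be a multiple of the Lipschitz constant of the loss on a large ball. Since $M$ is finite everywhere, removing an arbitrarily small part of $C$ makes $M\circ\tau$ bounded.

**Step 3: Cubes with a small range.** Let $D\subset V_0$ be a closed cube of side $\delta\le\varepsilon\rho/(4\sqrt k)$. Let $A\subset C\cap D$ be nonempty, compact, and at distance at least $\eta\delta$ from $\partial D$. Suppose that
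$$\int_{\tau(A)}M<\eta^2\delta/2.\tag{8}$$
We claim that, for all large $n$,
$$\Lambda_n(D)\ge(1-\eta)^k|D|-|D\setminus A|.\tag{9}$$

Let $\mathcal B$ be the collection of cells meeting $\tau(A)$, and put $\bar h=\sum_{B\in\mathcal B}h_B$. Since $\tau(A)$ is compact, dominated convergence and (8) give $\int\bar hM\le\eta^2\delta$ for large $n$.

If $-(1+\varepsilon)\bar h\le h'\le\bar h/\eta$, then $|e_\alpha(h')|\le\eta\delta$ for each $\alpha\in A$. By (3) and (4), every such $h'$ satisfies
$$\alpha+e_\alpha(h')\in D,\qquad\theta_\alpha\in\Gamma(q_{\alpha+e_\alpha(h')}+h').\tag{10}$$
The next two steps derive (9) from (10).

**Step 4: Removing mass from all the cells.** For $\alpha\in A$, put
$$\ell_\alpha(u,t)=R\big(\theta_\alpha,\ q_u+(t/\eta-1)\bar h\big),\qquad a_\alpha=\alpha+(1/\eta-1)e_\alpha(\bar h).$$
By (10), $a_\alpha\in D$ and the hypothesis of Lemma A.2 holds.

Let $E_0$ be the compact set of $u\in D$ for which some $\alpha\in I(u,0)$ has $(1-\eta)u+\eta a_\alpha\in A$. For every compact $E\subset D\setminus E_0$, the set $E'$ lies in $D\setminus A$. Lemma A.2 and inner regularity give
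$$(1-\eta)^k|D\setminus E_0|\le|D\setminus A|.\tag{11}$$

Take $u\in E_0$ and a corresponding $\alpha$. So far, $\theta_\alpha$ is only known to be optimal for $q_u-\bar h$ among the parameters indexed by $A$. We show that it is a global minimizer:
$$\theta_\alpha\in\Gamma(q_u-\bar h).\tag{12}$$

Put $v=(1-\eta)u+\eta a_\alpha\in A$ and $e=e_\alpha(\bar h)$, so that
$$u=\alpha-e+\frac{v-\alpha}{1-\eta}.$$
By affinity, $\alpha\in I(v,\eta)$. Since $v\in A$, this gives $R(\theta_\alpha,q_v)\le R(\theta_v,q_v)=H(v)$. Hence $v\in F(\alpha)$ by (7). The point
$$v^*=\alpha+\frac{1+\varepsilon}{\varepsilon(1-\eta)}(v-\alpha)$$
lies in the affine hull of $F(\alpha)$, within $4\sqrt k\,\delta/\varepsilon\le\rho$ of $\alpha$. By (b), $\theta_\alpha\in\Gamma(q_{v^*})$.

By (10), $\theta_\alpha$ is also a minimizer for $q_{\alpha-(1+\varepsilon)e}-(1+\varepsilon)\bar h$. Now (12) follows from the identity
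$$q_u-\bar h=\frac{\varepsilon}{1+\varepsilon}\,q_{v^*}+\frac1{1+\varepsilon}\big(q_{\alpha-(1+\varepsilon)e}-(1+\varepsilon)\bar h\big).$$

**Step 5: Restoring all cells but one.** For $B\in\mathcal B$, define the compact sets
$$A_B=\{\alpha\in A:\tau(\alpha)\in B\},\qquad E_B=\{u\in D:\theta_\alpha\in\Gamma(q_u-\bar h)\text{ for some }\alpha\in A_B\}.$$
By (12), the sets $E_B$ cover $E_0$. Apply Lemma A.2 to $E_B$, with index set $A_B$ and
$$\ell_\alpha(u,t)=R\Big(\theta_\alpha,\ q_u-\bar h+\frac t\eta(\bar h-h_B)\Big),\qquad a_\alpha=\alpha+e_\alpha\Big(-\bar h+\frac{\bar h-h_B}\eta\Big).$$
By (10), $a_\alpha\in D$ and $\theta_\alpha$ is a global minimizer at $(a_\alpha,1)$.

If $u\in E_B$ and $\alpha\in I(u,0)$, then $\theta_\alpha$ is a global minimizer at $(u,0)$, by the definition of $E_B$. It is therefore one at $(u',\eta)$, where $u'=(1-\eta)u+\eta a_\alpha$. This means that $\theta_\alpha\in\Gamma(q_{u'}-h_B)$. Consequently, for almost every $u'\in E_B'$,
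$$T_{q^B_{u'}}(y)=g(\theta_\alpha)=\tau(\alpha)\in B.$$
Since $E_B'\subset D$, summing over the cells gives
$$\Lambda_n(D)\ge(1-\eta)^k\sum_{B\in\mathcal B}|E_B|\ge(1-\eta)^k|E_0|.$$
Together with (11), this proves (9).

**Step 6: Covering.** Let $v\in\mathcal T_y\cap C$ be a density point of $C$, and fix $0<c<\eta^2/(2K)$. There are arbitrarily small cubes $D=D(v,\delta)\subset V_0$ and Borel sets $S$ such that
$$|S|\le c\delta,\qquad|\{u\in D:\tau(u)\notin S\}|<\tfrac\eta2|D|,\qquad|D\setminus C|<\tfrac\eta2|D|.$$
The boundary layer of width $\eta\delta$ occupies at most a fraction $2k\eta$ of $D$. We can therefore choose a compact $A\subset C\cap D\cap\tau^{-1}(S)$ outside this layer, with $|D\setminus A|\le(2k+1)\eta|D|$.

By (c), $\int_{\tau(A)}M\le K|S|$, so (8) holds. Thus (9) gives, for large $n$,
$$\Lambda_n(D)\ge(1-(3k+1)\eta)|D|.$$
Vitali's covering theorem supplies finitely many disjoint such cubes with total volume at least $|\mathcal T_y\cap V_0|-2\eta$. Summing over them and letting $\eta\to0$ proves (6). ∎

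## B Proofs in Section 5

**Proof of Theorem 5.1.** Suppose that $T_{q_v}(y)$ is defined and $u\mapsto T_{q_u}(y)$ is space-filling at $v$. In Definition 4.1, take $S$ to be the ball of volume $c\delta$ centered at $T_{q_v}(y)$. This gives
$$\liminf_{\delta\to0}\ \delta^{-1/d}\,\delta^{-k}\int_{D(v,\delta)}|T_{q_u}(y)-T_{q_v}(y)|\,du>0.\tag{13}$$
By Theorem 4.2, some $v$ satisfies (13) for a set of $y$ of positive probability. By Fatou's lemma, there is $c'>0$ such that every small $\delta$ admits $u\in D(v,\delta)$ with
$$\int|T_{q_u}-T_{q_v}|\,dP\ge c'\delta^{1/d}.\tag{14}$$

Let $\omega$ be smooth and compactly supported, with $0\le\omega\le1$ and $\omega(0)=1$. Take $\sigma=N^{-1/(2\beta+m)}$ and $\delta=a\sigma^\beta$, and compare
$$\nu_0\equiv v,\qquad\nu_1=v+(u-v)\,\omega((\cdot-z)/\sigma).$$
Both are admissible for a small fixed $a>0$. If $m=0$, compare $v$ with $u$.

The densities are at least $1/2$ and affine in the parameter. Bounding Kullback–Leibler divergence by chi-squared divergence gives $\mathrm{KL}=O(N\delta^2\sigma^m)=O(1)$ between the two sample laws. Le Cam's two-point inequality bounds the maximum risk below by $e^{-\mathrm{KL}}/4$ times the distance between the targets. The first claim now follows from (14).

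For the second claim, Theorem 4.2 shows that the set of $y$ satisfying (13) for some $v$ has probability at least $1-b$. Apply the same argument to each such $y$. ∎

**Proof of Theorem 5.2.** If $Y$ has density $q$, then $\iota(Y)$ has density $q\circ\gamma$. Likewise $\iota(Y_x)$ has a density, so $F_x(\iota(Y_x))$ is uniform. It follows that $T^{\rm H}$ is a counterfactual rule.

Apply (1) to the outcomes $\iota(Y)$. As in [1], the resulting risk has derivative
$$R'(s)=2\{F_{x'}(s)-F_x(\iota(y))\}.$$
For almost every $y$, its unique minimizer is $s^*=F_{x'}^{-1}(F_x(\iota(y)))$. The link $\gamma$, extended constantly outside $[0,1]$, gives the first claim.

Let $\hat R'$ be the right derivative of $\hat R$, and put $\Delta=\sup_{[0,1]}|\hat R'-R'|$. Since $q\ge1/2$, the slope of $R'$ is at least one on $[0,1]$. There, $\hat R'$ is negative below $s^*-\Delta$ and positive above $s^*+\Delta$. Hence $|\hat s-s^*|\le\Delta$.

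The mean of $\hat R'(s)$ is the kernel average of $R'(s)$ over strata. Symmetry of $\kappa$ and $\beta\le2$ give a bias of order $\sigma^\beta$, uniformly in $s$ and $y$.

For the centered part, symmetrize, condition on the sample, and order the observations by $\iota(Y_i)$. The terms depending on $s$ become partial sums of independent signed weights. Doob's inequality bounds the expected squared supremum by a constant times $\sum_{i,a}\mathbb E(W_i^a)^2=O((N\sigma^m)^{-1})$.

Thus $\mathbb E\Delta^2=O(r_N^2)$. Hölder continuity of $\gamma$ and Jensen's inequality give $\mathbb E|\gamma(\hat s)-\gamma(s^*)|^2=O(r_N^{2/d})$. ∎

**Proof of Proposition 5.3.** We first show that, for $u,v\in\overline V$,
$$\|\Phi_{q_u}-\Phi_{q_v}\|_{L^2(\Omega)}\le C|u-v|.\tag{15}$$

The $i$th coordinate of the inverse Knothe–Rosenblatt map is the conditional distribution function of $w_i$ given $w_1,\dots,w_{i-1}$. It is Lipschitz in $(v,w)$ and has slope at least $1/3$ in $w_i$. Induction on $i$ gives (15), even in the supremum norm. In particular, $W_2(q_u,q_v)\le C|u-v|$.

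For the Brenier map, we use two results.

- On a flat torus, the Brenier potential between smooth positive densities is $C^2$, with $\lambda^{-1}I\preceq\nabla^2\varphi\preceq\lambda I$ for some $\lambda$ controlled by the densities' bounds and Hölder norms [18, Proposition 4 and Theorem 5].
- If the potential of $\Phi_q$ satisfies these Hessian bounds, then $\|\Phi_{q'}-\Phi_q\|_{L^2}\le\lambda W_2(q',q)$ [18, Theorem 6].

Each $q_v$ extends to a smooth function that is even and $2$-periodic in every coordinate. By uniqueness, the periodic Brenier map commutes with the coordinate reflections. Its $i$th coordinate therefore equals $0$ on $w_i=0$ and $1$ on $w_i=1$, and it increases strictly in $w_i$. Its restriction to $\Omega$ is thus $\Phi_{q_v}$, and (15) follows.

Almost surely, $f_1,\dots,f_k$ are linearly independent. The vector of regressions $\mathbb E[f_i(Y)\mid X=x',Z]$ is then a known invertible affine function of $\nu(Z)$. Using a kernel of order $\lceil\beta\rceil$ and bandwidth $\sigma$, we estimate it at $z$ with bias $O(\sigma^\beta)$ and variance $O((N\sigma^m)^{-1})$. Invert the affine map, project onto $\overline V$, and apply (15). This gives $\mathcal R_N(T)=O(r_N)$.

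If $d\ge2$, a convex ideal loss of any dimension $k$ would now contradict Theorem 5.1. ∎

**Proof of Proposition 5.4.** For (i), take $L(\theta,w)=\sum_jc_j(\theta_j-\phi_j(w))^2$. Its minimizer lists the cosine coefficients of $q$.

For (ii), enumerate the pairs $(A_i,s_i)$ consisting of a rational box and a rational number in $[0,1]$. At a Cantor point $\theta=\sum_i2t_i3^{-i}$, with $t_i\in\{0,1\}$, put
$$L(\theta,w)=\sum_i3^{-i}t_i\big(s_i-\mathbb I(w\in A_i)\big).$$
This is $3/2$-Lipschitz in $\theta$. Interpolate linearly across the gaps, extend constantly outside $[0,1]$, and add the distance to the Cantor set.

Every minimizer of the resulting risk is a Cantor point. It has $t_i=1$ when $\int_{A_i}q>s_i$ and $t_i=0$ when $\int_{A_i}q<s_i$. These digits determine the probability of every rational box, and hence determine $q$. ∎
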